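# Efficient Estimation of Heritability and Genetic Correlation in Random Coefficient Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning with random coefficients depends on the heritabilities of the traits and on their genetic correlations. These parameters are usually estimated from a Gaussian likelihood, although genetic effects are not believed to be Gaussian. This paper determines how accurately they can be estimated when the joint distribution of the effects is unknown and the number of predictors $p$ is proportional to the sample sizes. We assume independent Gaussian predictors and that an explicit fixed-point equation has a unique, stable solution. We prove that the model is locally asymptotically normal. Its efficient information about the effect distribution equals that of $p$ independent effect vectors observed in Gaussian noise, with variances given by the fixed point. This yields closed-form efficiency bounds for heritability, genetic correlation and all moments of the effects. A polynomial-time estimator attains the bounds without knowing the effect distribution. Regular estimators based on the genetic relationship matrix are inefficient for every centered non-Gaussian effect distribution with nonsingular covariance that the theory covers.

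## 1 Introduction

Polygenic prediction for one trait can often be improved by using studies of other traits. The gain depends on how heritable the traits are and on how strongly their genetic effects are correlated. The same parameters are of direct scientific interest, and their estimation is among the most common analyses of genome-wide data.

Zhang and Li (2023) describe $K$ related studies by the regressions

$$Y_k=X_k\beta_k+\sigma_k\epsilon_k,\qquad k=1,\dots,K,\tag{1}$$

where $X_k$ is $n_k\times p$ and the coefficients are random and correlated across studies. They derive optimal weights for combining the $K$ ridge estimators. The weights depend on signal-to-noise ratios $\alpha_k^2$ and correlations $\rho_{kl}$, which are taken as known in their theory and estimated by GREML (Lee et al., 2012) in their application. Their model specifies only two moments of the coefficients, whereas GREML maximizes a Gaussian likelihood. We ask what accuracy is possible when the distribution of the coefficients is left unspecified.

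**Assumption 1 (Random coefficients).** The vectors $b_j=\sqrt p\,(\beta_{1j},\dots,\beta_{Kj})^\top$, $j\le p$, are independent with an unknown sub-Gaussian law $G$. The variances $\sigma^2=(\sigma_1^2,\dots,\sigma_K^2)$ are positive and unknown.

**Assumption 2 (Design).** The entries of all $X_k$ and $\epsilon_k$ are independent $N(0,1)$ variables, independent of the coefficients. The number $K$ is fixed and $p/n_k\to\gamma_k\in(0,\infty)$.

The parameter is $\vartheta=(G,\sigma^2)$. Let $\Theta(M)$ be the set where $E\exp(|b|^2/M)\le2$ and $1/M\le\sigma_k^2\le M$. It is compact under weak convergence, and $\vartheta_p\to\vartheta$ means convergence within some $\Theta(M)$. With $\Omega=E\,bb^\top$, the quantities of interest are

$$\alpha_k^2=\frac{\Omega_{kk}}{\sigma_k^2},\qquad h_k^2=\frac{\Omega_{kk}}{\Omega_{kk}+\sigma_k^2},\qquad \rho_{kl}=\frac{\Omega_{kl}}{\sqrt{\Omega_{kk}\Omega_{ll}}}.$$

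Limit laws are known for particular estimators. Dicker (2014) treats moment estimators, and Jiang et al. (2016) and Dicker and Erdogdu (2017) treat Gaussian likelihood methods under non-Gaussian effects. Wang and Lin (2026) and Gal et al. (2026) examine other kinds of misspecification. Verzelen and Gassiat (2018) and Guo et al. (2019) obtain minimax rates under sparsity. Mukherjee et al. (2023) and Fan et al. (2023) prove consistency of likelihood-based estimators of $G$. These results do not identify the smallest attainable asymptotic variance.

The obstacle is that the likelihood is a $pK$-dimensional integral that does not factor. For $K=1$, its expected logarithm is known to order $p$ (Reeves and Pfister, 2019; Barbier et al., 2019). Efficiency depends on log-likelihood ratios of order one. El Alaoui et al. (2020) reach this precision for detection in the spiked Wigner model. We know of no corresponding result for (1) with non-Gaussian coefficients.

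We find the local limit of the likelihood ratio (Theorem 2) and an estimator that attains the resulting bound (Theorem 1). Two tools are developed for this purpose. The first is a central limit theorem for approximate message passing with an explicit variance. The second is a cavity argument that bounds the Fisher information sharply while expanding the posterior only to leading order.

## 2 Estimation via iterated transfer

### 2.1 Sequence model background

For $\tau\in(0,\infty)^K$, let $D_\tau=\operatorname{diag}(\tau)$ and

$$U=b+\xi,\qquad b\sim G,\quad \xi\sim N(0,D_\tau)\ \text{independent of }b.$$

Define

$$\eta(U)=E[b\mid U],\quad V(U)=\operatorname{Cov}(b\mid U),\quad R_k(\tau)=EV_{kk},\quad H_k(U)=E[\xi_k^2-\tau_k\mid U].$$

The noise levels relevant to (1) solve

$$\tau_k=\gamma_k\{\sigma_k^2+R_k(\tau)\},\qquad k=1,\dots,K.\tag{2}$$

Transfer enters through $R_k$: an informative source lowers the estimation error for trait $k$, which in turn lowers $\tau_k$.

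**Definition 1 (Regular parameter).** The parameter $\vartheta$ is regular if (2) has a unique solution and, at that solution, the positive semidefinite matrix

$$\Lambda_{kl}=\sqrt{\gamma_k\gamma_l}\;E V_{kl}^2/(\tau_k\tau_l)$$

has largest eigenvalue less than one.

**Lemma 1.** *Within each $\Theta(M)$, regularity is an open condition on $(\vartheta,\gamma)$, and the solution of (2) is continuous at regular points. A parameter is regular if $G$ is log-concave, or if $\sum_kEb_k^4/(\gamma_k\sigma_k^4)<1$.*

The second condition covers every $G$ once the ratios $p/n_k$ are large enough.

### 2.2 The estimator

Fix $T\ge0$ and functions $\eta_0,\dots,\eta_{T-1}:\mathbb R^K\to\mathbb R^K$. We call them admissible if each component is smooth, compactly supported and not identically zero. Start from $m_k^0=0$, $z_k^{-1}=0$, $d_k^0=0$, and iterate

$$
\begin{aligned}
z_k^t&=(\sqrt p\,Y_k-X_km_k^t)/\sqrt{n_k}+d_k^tz_k^{t-1}, & u_k^t&=m_k^t+X_k^\top z_k^t/\sqrt{n_k},\\
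m_{kj}^{t+1}&=\eta_{t,k}(u^t_{\cdot j}), & d_k^{t+1}&=n_k^{-1}\textstyle\sum_j\partial_k\eta_{t,k}(u^t_{\cdot j}),
\end{aligned}\tag{3}
$$

where $u^t_{\cdot j}=(u^t_{1j},\dots,u^t_{Kj})$. This is the message passing algorithm of Donoho et al. (2009), with a denoiser that pools the studies at each predictor.

Put $C^k_{st}=\langle z_k^s,z_k^t\rangle/n_k$ and $\hat\tau_k=C^k_{TT}$. For a polynomial $f$ on $\mathbb R^K$, let $f_\tau=\exp(-\frac12\sum_k\tau_k\partial_k^2)f$. This is the polynomial for which $E[f_\tau(U)\mid b]=f(b)$. We estimate $Ef(b)$ and $\sigma_k^2$ by

$$\hat\psi_f=\frac1p\sum_jf_{\hat\tau}(u^T_{\cdot j}),\qquad 
\hat\sigma_k^2=\frac{(n_k+p)\hat\tau_k-\|u_k^T-m_k^T\|^2-2n_kd_k^TC^k_{T-1,T}}{p}.\tag{4}$$

For example, $\hat\Omega$ is the second-moment matrix of the $u^T_{\cdot j}$ minus $D_{\hat\tau}$. For $K=1$ and $T=0$ these are essentially the estimators of Dicker (2014). The form of $\hat\sigma_k^2$ follows Bayati et al. (2013).

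### 2.3 Asymptotic behavior when $p,n\to\infty$

By linearization it suffices to consider

$$\Psi(\vartheta)=Ef(b)+c^\top\sigma^2,\qquad \hat\Psi=\hat\psi_f+c^\top\hat\sigma^2,$$

where $c\in\mathbb R^K$ and the degree of $f$ is bounded by an arbitrary fixed number. At a regular parameter, evaluate all sequence model quantities at the solution of (2), and define

$$\Delta_{kl}=1_{k=l}\big(2\tau_k^2-4\tau_kR_k+2\tau_k^2/\gamma_k\big)-E[H_kH_l],$$

$$\mathcal V(f,c)=\operatorname{Var}\{f_\tau(U)-c^\top H(U)\}+c^\top\Delta c.\tag{5}$$

**Lemma 2.** *Fix $T$ and admissible denoisers. Under any sequence $\vartheta_p\to\vartheta$,*

$$\sqrt p\,\{\hat\Psi-\Psi(\vartheta_p)\}\Rightarrow N\big(0,v_\vartheta(f,c)\big).$$

*The quadratic form $v_\vartheta$ is given in (S8) and is continuous in $\vartheta$ on each $\Theta(M)$. If $\vartheta$ is regular, then $T$ and the denoisers can be chosen so that $v_\vartheta$ is arbitrarily close to $\mathcal V$.*

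Poorly chosen denoisers therefore affect the variance but cause no asymptotic bias. This allows them to be selected from a pilot estimate that is merely consistent.

**Theorem 1 (Adaptive estimation).** *There is a randomized polynomial-time choice of $T$ and the denoisers, not depending on $\vartheta$, with the following property. For every regular $\vartheta$, every sequence $\vartheta_p\to\vartheta$ and every $(f,c)$,*

$$\sqrt p\,\{\hat\Psi-\Psi(\vartheta_p)\}\Rightarrow N\big(0,\mathcal V(f,c)\big)\quad\text{under }\vartheta_p.$$

## 3 Optimality among all estimators

For a bounded function $g$ with $Eg(b)=0$ and a vector $\delta\in\mathbb R^K$, consider the path

$$\vartheta(\theta)=\big((1+\theta g)\,G,\ \sigma^2+\theta\delta\big).$$

Let $\mathcal I_p(\theta)$ be the Fisher information about $\theta$ in the full data from (1). Set

$$\phi(U)=E[g(b)\mid U],\qquad B=\delta+E[g(b)H(U)].$$

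**Lemma 3.** *If $\vartheta$ is regular, then $\Delta$ is positive definite, and for every sequence $\theta_p\to0$,*

$$\limsup_p\ \mathcal I_p(\theta_p)/p\le I(g,\delta):=E\phi^2+B^\top\Delta^{-1}B.$$

The main step of the proof concerns a random perturbation of the responses with Euclidean norm of order one. The score has size $\sqrt p$, but its change under this perturbation has size one after a small adjustment of the model. The conditional mean of that change, given the change in log-likelihood, satisfies an additive functional equation. It is therefore linear, with one unknown slope for each study. Adding one observation to each study determines the $K$ slopes.

**Theorem 2 (Local asymptotic normality and efficiency).** *Let $\vartheta$ be regular.*

1. *For each $(g,\delta)$ there are statistics $Z_p$, with $Z_p\Rightarrow N(0,I(g,\delta))$ under $\vartheta$, such that for every $\theta$,*
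$$\log\frac{dP_{\vartheta(\theta/\sqrt p)}}{dP_\vartheta}=\theta Z_p-\frac{\theta^2}2I(g,\delta)+o_P(1).$$

2. *Suppose also that the support of $G$ has nonempty interior. Let $w$ be a bounded, continuous, nondecreasing function on $[0,\infty)$. Every sequence of estimators $\tilde\Psi$ satisfies*
$$\sup_{g,\delta}\ \liminf_p\ \sup_{|\theta|\le1}E_{\vartheta(\theta/\sqrt p)}\,w\Big(\sqrt p\,\big|\tilde\Psi-\Psi(\vartheta(\theta/\sqrt p))\big|\Big)\ \ge\ E\,w\big(|N(0,\mathcal V(f,c))|\big).$$
*The estimator of Theorem 1 attains equality. The same holds for continuously differentiable functions of finitely many moments and $\sigma^2$, with $(f,c)$ given by the derivative.*

Minimizing $I(g,\delta)$ over the nuisance direction $\delta$ leaves $E\phi^2$, the information in one observation of $U$. Thus, with unknown residual variances, the $K$ regressions carry the same local information about $G$ as $p$ independent draws from $G*N(0,D_\tau)$ with $\tau$ known.

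## 4 Analysis of the bound for heritability and genetic correlation

**Corollary 1 (Explicit bounds).** *Under the conditions of Theorem 2(2), the efficient asymptotic covariance matrix for $(\Omega_{kk},\sigma_k^2)$ is*

$$\begin{pmatrix}\operatorname{Var}(b_k^2)+4\Omega_{kk}\tau_k+2\tau_k^2&-2\tau_k^2\\-2\tau_k^2&2\tau_k^2-4\tau_kR_k+2\tau_k^2/\gamma_k\end{pmatrix}.$$

*The bounds for $h_k^2$ and $\alpha_k^2$ follow by the delta method. With $\bar b_k=b_k/\sqrt{\Omega_{kk}}$ and $x_k=\tau_k/\Omega_{kk}$, the efficient variance for $\rho=\rho_{kl}$ is*

$$\operatorname{Var}\Big\{\bar b_k\bar b_l-\frac\rho2(\bar b_k^2+\bar b_l^2)\Big\}+(1-\rho^2)(x_k+x_l)+x_kx_l+\frac{\rho^2}2(x_k^2+x_l^2).$$

We next compare these bounds with standard practice. Let $\mathbf X$ stack the matrices $X_k$. GREML and Haseman–Elston regression use the genotypes only through the relationship matrix $\mathbf X\mathbf X^\top$. By rotation invariance, the conditional law of any such estimator given the coefficients depends only on $\sigma^2$ and $\Omega_p=p^{-1}\sum_jb_jb_j^\top$.

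Fix a symmetric matrix $W$. Call such an estimator of $\operatorname{tr}(W\Omega)$ regular if $\sqrt p\{\tilde\Psi-\operatorname{tr}(W\Omega_p)\}$ has the same centered normal conditional limit along all sequences $(\Omega_p,\sigma_p^2)=(\Omega,\sigma^2)+O(p^{-1/2})$. Write

$$\Xi(\tau)=4\operatorname{tr}(W\Omega WD_\tau)+2\operatorname{tr}(WD_\tau WD_\tau).$$

**Corollary 2 (Inefficiency of the relationship matrix).** *Let $\vartheta$ be regular, with $Eb=0$ and $\Omega$ nonsingular. Let $\tau^\circ$ solve (2) for the law $N(0,\Omega)$. Every regular estimator based on the relationship matrix has asymptotic variance at least*

$$\operatorname{Var}(b^\top Wb)+\Xi(\tau^\circ),$$

*while the estimator of Theorem 1 has asymptotic variance $\operatorname{Var}(b^\top Wb)+\Xi(\tau)$. Moreover, $\tau\le\tau^\circ$ coordinatewise, and $\tau=\tau^\circ$ only if $G$ is Gaussian. If $G$ is not Gaussian and $W$ has no zero row, the improvement is strict.*

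This covers the genetic variance for $K=1$, and the genetic covariance and the linearized genetic correlation for $K=2$.

## 5 Discussion

The accuracy with which genetic correlation can be estimated is governed by the errors $R_k$ left after information has been transferred between the studies. Modeling the effect distribution lowers these errors, and so improves inference even for parameters that involve only second moments.

The results assume independent Gaussian predictors and disjoint samples. They do not cover linkage disequilibrium, or parameters at which (2) has several solutions. At such parameters Lemma 2 still gives asymptotic normality, but we do not claim efficiency. The selection rule in Theorem 1 is asymptotic, and we have not studied its finite-sample behavior.

## Supplementary material

### S1 Sequence model identities and proof of Lemma 1

The density of $U$ is at least $c_0\exp\{-\sum_ku_k^2/(2\tau_k)-c_1|u|\}$. Its reciprocal is proportional to $E[\exp\{\sum_k\xi_k^2/(2\tau_k)\}\mid U=u]$. Hence posterior moments, $\eta$ and the derivatives of $\eta$ grow at most polynomially. The bounds are uniform on $\Theta(M)$ and locally uniform in $\tau$, which justifies the differentiations and limits below. We use the standard formulas (Payaró and Palomar, 2009)

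$$\partial_l\eta_k=V_{kl}/\tau_l,\qquad \partial R_k/\partial\tau_l=EV_{kl}^2/\tau_l^2.$$

Put $e=b-\eta(U)$ and $\zeta=U-\eta(U)=E[\xi\mid U]$. Then $e=\zeta-\xi$, $E\zeta_k^2=\tau_k-R_k$ and $H_k=\zeta_k^2+V_{kk}-\tau_k$. Therefore

$$e_k^2-V_{kk}=(\xi_k^2-\tau_k)-2(\xi_k\zeta_k-\tau_k\partial_k\zeta_k)+H_k.$$

Gaussian integration by parts in $\xi$, together with the definition of $H$, gives

$$
\begin{aligned}
E\operatorname{Cov}(g(b),e_k^2\mid U)&=E[gH_k]=-E\operatorname{Cov}(g(b),\xi_k^2\mid U),\\
E\operatorname{Cov}(\xi_l^2,e_k^2\mid U)&=E[H_kH_l]-1_{k=l}(2\tau_k^2-4\tau_kR_k).
\end{aligned}\tag{S1}
$$

*Proof of Lemma 1.* The right side of (2) is increasing in $\tau$. Its iterates from $\tau_k^0=\gamma_k(\sigma_k^2+\Omega_{kk})$ decrease to a solution, and every solution satisfies $\gamma_k\sigma_k^2\le\tau_k\le\tau_k^0$. The Jacobian $J_{kl}=\gamma_kEV_{kl}^2/\tau_l^2$ is similar to $\Lambda$. Near a regular parameter, compactness forces all solutions to lie near $\tau$. The implicit function theorem then gives uniqueness and continuity, and the eigenvalue condition persists.

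If $G$ is log-concave, the Brascamp–Lieb inequality gives $V\preceq D_\tau$. Thus $VD_\tau^{-1}V\preceq V$ and $\sum_l\tau_l\partial_lR_k\le R_k$. It follows that $R_k(a\tau)\le aR_k(\tau)$ for $a\ge1$. If two solutions had $a=\max_k\tau_k'/\tau_k>1$, then $\tau'_k\le\gamma_k\{\sigma_k^2+aR_k(\tau)\}<a\tau_k$ for all $k$, a contradiction. Also $J\tau<\tau$ coordinatewise, so the spectral radius of $J$ is less than one.

For the last condition, on the region $\tau_l\ge\gamma_l\sigma_l^2$ we have

$$0\le J_{kl}\le\gamma_k(Eb_k^4\,Eb_l^4)^{1/2}/(\gamma_l\sigma_l^2)^2.$$

The matrix on the right has rank at most one and trace $\sum_kEb_k^4/(\gamma_k\sigma_k^4)$. If this is less than one, the map is a contraction in a weighted maximum norm. ∎

### S2 Proof of Lemma 2

We refine the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). A related decomposition into Gaussian and remainder terms is used by Li and Wei (2022). The study index is omitted when a statement holds for each study.

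**Step 1: exact identities.** Write $\epsilon=X'\mathbf 1/\sqrt p$, where $X'$ is an independent $n\times p$ standard Gaussian matrix. Set $A=[X,X']/\sqrt n$ and define vectors in $\mathbb R^{2p}$ by

$$e^t=(\sqrt p\,\beta-m^t,\ \sigma\mathbf 1),\qquad \xi^t=A^\top z^t-e^t.$$

Then $z^t=Ae^t+d^tz^{t-1}$, and the first half of $\xi^t$ is $u^t-\sqrt p\beta$. With $\Gamma_{st}=\langle e^s,e^t\rangle/n$, it follows that

$$N_{st}:=n^{-1/2}\{\langle e^s,\xi^t\rangle+nd^sC_{s-1,t}\}=\sqrt n\,(C_{st}-\Gamma_{st}).\tag{S2}$$

In particular, $N$ is symmetric.

Group coordinates $j$ and $p+j$ into site $j$. A site carries $b_j$ and pairs $\xi_k^t=(\xi^t_{k,1},\xi^t_{k,2})$. Call

$$\mathcal S(F)=p^{-1/2}\sum_jF(b_j,\xi_j;C)$$

a *centered statistic* if two conditions hold. First, $F$ is smooth and its derivatives have polynomial growth, locally uniformly in $C$. Second, for every deterministic $C$, we have $EF=0$ when $b\sim G_p$ and the blocks $(\xi^t_{k,i})_t$ are independent $N(0,C^k)$ vectors, independent of $b$.

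By Gaussian integration by parts, each $N_{st}$ is a centered statistic. Substituting (S2) with $s=t=T$ in (4) shows that $\sqrt p\{\hat\Psi-\Psi(\vartheta_p)\}$ is the centered statistic with

$$F=f_{\hat\tau}(b+\xi^T_{\cdot,1})-E_{G_p}f+\sum_kc_kF_k,\tag{S3}$$

$$F_k=C^k_{TT}-(\xi^T_{k,1})^2-e^T_{k,1}\xi^T_{k,1}-C^k_{T-1,T}\,\partial_k\eta_{T-1,k}+\sigma_k\xi^T_{k,2}.$$

Here $\eta_{-1}=0$, and $\eta_{T-1}$ is evaluated at $b+\xi^{T-1}_{\cdot,1}$.

Define a limiting site recursively. Its noise blocks are independent $N(0,\bar C^k)$ vectors, and

$$U^t=b+\xi^t_{\cdot,1},\qquad \bar e_k^t=\big(b_k-\eta_{t-1,k}(U^{t-1}),\ \sigma_k\big),\qquad \bar C^k_{st}=\gamma_kE\langle\bar e_k^s,\bar e_k^t\rangle.$$

Each $\bar C^k$ is nonsingular. Indeed, suppose $\sum_{s\le t}x_s\bar e_k^s=0$ with $x_t\ne0$. The second coordinate gives $\sum x_s=0$, so $\sum_sx_s\eta_{s-1,k}(U^{s-1})=0$. By induction $(U^0,\dots,U^{t-1})$ has a positive density, so $\eta_{t-1,k}$ would be constant, contrary to admissibility.

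Let $L_C,L_\Gamma,\bar L$ be the lower triangular Cholesky factors of $C,\Gamma,\bar C$. At the limiting site put $h=\bar L^{-1}\xi$ and $\bar q=\sqrt\gamma\,\bar L^{-1}\bar e$. Then $h$ is standard Gaussian and $E\langle\bar q^s,\bar q^t\rangle=1_{s=t}$. Define

$$\nu^k_{st}=\langle\bar q_k^s,h_k^t\rangle-\operatorname{div}_{h_k^t}\bar q_k^s,\qquad 0\le s,t\le T,$$

so that $E[F\nu^k_{st}]=E\langle\bar q_k^s,\nabla_{h_k^t}F\rangle$.

**Step 2: linearization.** Let $q^t$ and $v^t$ be the Gram–Schmidt orthonormalizations of $e^t$ and $z^t$. Reveal $Aq^0,A^\top v^0,Aq^1,A^\top v^1,\dots$ in all studies in parallel. Each query is determined by the past, and $Aq^s\in\operatorname{span}(v^0,\dots,v^s)$. Gaussian conditioning gives

$$(L_C)_{tt}=\chi_t(L_\Gamma)_{tt},\qquad A^\top v^t=\chi_tq^t+n^{-1/2}\Big(h^t-\sum_{s\le t}\langle q^s,h^t\rangle q^s\Big).$$

Here $n\chi_t^2\sim\chi^2_{n-t}$ and $h^t\sim N(0,I_{2p})$, each independent of all that precedes it. Consequently

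$$(L_C^{-1}\xi)^t=h^t+\sum_{s\le t}\omega_{st}q^s,\qquad 
\omega_{st}=\sqrt n\,\{\chi_t1_{s=t}-(L_C^{-1}L_\Gamma)_{ts}\}-\langle q^s,h^t\rangle.\tag{S4}$$

Set $\omega_{st}=0$ for $s>t$. We claim that $C\to\bar C$ in probability, that $L_C-L_\Gamma=O_P(p^{-1/2})$, that $\omega=O_P(1)$, and that every centered statistic satisfies

$$\mathcal S(F)=\mathbb GF+\langle\omega,E[F\nu]\rangle+o_P(1),\qquad \mathbb GF=p^{-1/2}\sum_jF(b_j,\bar Lh_j;\bar C).\tag{S5}$$

Inner products of arrays sum over $(k,s,t)$.

The first three assertions imply (S5). At site $j$, the second term of (S4) is bounded by $O_P(p^{-1/2})(1+|b_j|)$. A Taylor expansion and the law of large numbers show that it contributes $\langle\omega,E[F\nu]\rangle+o_P(1)$. What remains is $p^{-1/2}\sum_jF(b_j,L_Ch_j;C)$. This is a centered empirical process, Lipschitz in the finite-dimensional index $C$ with a square-integrable envelope. It is asymptotically equicontinuous (van der Vaart, 1998, Example 19.7), so $C$ may be replaced by $\bar C$.

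We prove the three assertions by induction. Suppose they hold for indices below $t$. The law of large numbers gives $\Gamma\to\bar C$ for indices up to $t$. For $s<t$, the statistic $N_{ts}$ involves only earlier noise variables, so it is $O_P(1)$ by (S5). Now (S2) and $\chi_t=1+O_P(p^{-1/2})$ give $L_C-L_\Gamma=O_P(p^{-1/2})$ through row $t$. Since $\langle q^s,h^t\rangle\sim N(0,1)$ for $s\le t$, (S4) gives $\omega_{st}=O_P(1)$.

**Step 3: eliminating $\omega$.** The second-order Stein formula states that, for smooth vector fields $a,a'$ of polynomial growth and standard Gaussian $h$,

$$E[(\langle a,h\rangle-\operatorname{div}a)(\langle a',h\rangle-\operatorname{div}a')]=E\langle a,a'\rangle+E\operatorname{tr}(\nabla a\nabla a');$$

see Bellec and Zhang (2021). It gives $\operatorname{Cov}(\nu)=\mathrm{Id}+\mathcal J$, where

$$\mathcal J_{(k,s,t),(l,s',t')}=E\Big[\frac{\partial\bar q^s_{k,1}}{\partial h^{t'}_{l,1}}\,\frac{\partial\bar q^{s'}_{l,1}}{\partial h^{t}_{k,1}}\Big].$$

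This vanishes unless $t'<s$ and $t<s'$. If $\Pi$ is the projection on entries with $s\le t$, then $\Pi\mathcal J\Pi=0$.

Let $\tilde N=\bar L^{-1}N\bar L^{-\top}$. This matrix is symmetric. By (S2) and (S5), up to $o_P(1)$,

$$\tilde N=\mathbb G\nu+(\mathrm{Id}+\mathcal J)\omega,\qquad \omega=\Pi(\tilde N-\mathbb G\nu),\qquad \tilde N_{tt}=2\sqrt n\,(\chi_t-1).\tag{S6}$$

The last variables converge to independent $N(0,2)$ variables, independent of $\mathbb G$.

Put $\mu=E[F\nu]$ and let $w$ solve $w^\top-\mathcal Jw=\mu$, with the transpose taken within each study. Step 4 shows that a solution exists. Write $w^*=w+w^\top$. For every symmetric array $Q$,

$$\langle\Pi w^*,Q\rangle=\langle w,Q\rangle+\sum_{k,t}w^k_{tt}Q^k_{tt}.\tag{S7}$$

We have $\langle\mu,\omega\rangle=\langle\Pi w^*,\omega\rangle-\langle w,(\mathrm{Id}+\mathcal J)\omega\rangle$. Combining (S5)–(S7) gives

$$\mathcal S(F)=\mathbb G\big(F+\langle w-\Pi w^*,\nu\rangle\big)+\sum_{k,t}w^k_{tt}\tilde N^k_{tt}+o_P(1),$$

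which is asymptotically normal with mean zero.

To find its variance, put $F^*=F+\langle w,\nu\rangle$. Then $E[F^*\nu]=w^*$ and $E(F^*)^2=EF^2+\langle\mu,w\rangle+\langle w,w^*\rangle$. The variables $\nu^k_{st}$ with $s\le t$ are orthonormal. The variance is therefore

$$E(F^*)^2-\|\Pi w^*\|^2+2\sum_{k,t}(w^k_{tt})^2=EF^2+\langle\mu,w\rangle,$$

where we used (S7) with $Q=w^*$.

**Step 4: solving for $w$.** Define vectors $a_{st}\in\mathbb R^K$ and matrices $\Lambda^{r,t}$ by

$$a^k_{st}=\sqrt{\gamma_k}\,E\langle\bar e_k^s,\nabla_{\xi_k^t}F\rangle,\qquad \Lambda^{r,t}_{kl}=\sqrt{\gamma_k\gamma_l}\,E[\partial_l\eta_{r,k}(U^r)\,\partial_k\eta_{t,l}(U^t)].$$

Then $\mu^k=\bar L_k^{-1}a^k\bar L_k$. Substituting $(w^k)^\top=\bar L_k^{-1}x^k\bar L_k$ turns the equation for $w$ into

$$x_{st}=a_{st}+\Lambda^{s-1,t}x_{s-1,t+1},$$

where the last term is absent if $s=0$ or $t=T$. This recursion has a unique solution, and $\langle\mu,w\rangle=\sum_{s,t}a_{ts}^\top x_{st}$. Since (S3) involves only $\xi^{T-1}$ and $\xi^T$,

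$$v_\vartheta=EF^2+\sum_{s,t\in\{T-1,T\}}\ \sum_{i=0}^{\min(s,t)}a_{t-i,s}^\top\,\Lambda^{s-1,t-i}\Lambda^{s-2,t-i+1}\cdots\Lambda^{s-i,t-1}\,a_{s-i,t}.\tag{S8}$$

For $i=0$ the product is the identity. This expression is continuous in $\vartheta$.

**Step 5: the limit $T\to\infty$.** Let $\vartheta$ be regular, let $\tau^t\downarrow\tau$ be the iterates from Section S1, and take $\eta_t$ to be the posterior mean at noise level $\tau^t$. Formula (S8) is still defined. For fixed $T$ it is the limit of its values at admissible denoisers: multiply by smooth cutoffs, add a small bump to any zero component, and use dominated convergence. It thus suffices to show that (S8) tends to $\mathcal V$ for the posterior means.

For these denoisers $\bar C^k_{st}=\tau_k^{\max(s,t)}$. Indeed, if this holds through time $t$, then $U^t$ is sufficient for $b$ among $U^0,\dots,U^t$. The error $b-\eta_t(U^t)$ is then orthogonal to all earlier estimates, which proves the formula at time $t+1$.

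Hence $E|U^r-U^t|^2\to0$ and $\Lambda^{r,t}\to\Lambda$ as $r,t\to\infty$. All $a_{st}$ and $\Lambda^{r,t}$ are bounded. In each product in (S8), all but a bounded number of factors have norm at most some $\lambda<1$. Dominated convergence gives

$$v_\vartheta\to EF_\infty^2+a^\top(\mathrm{Id}-\Lambda)^{-1}a,\qquad a_l=\sqrt{\gamma_l}\,E[e_l\partial_{\xi_l}F_\infty+\sigma_l\partial_{\xi'_l}F_\infty].$$

Here $\xi'$ is an independent copy of $\xi$, and

$$F_\infty=f_\tau(U)-Ef+\sum_kc_kF_{k,\infty},\qquad F_{k,\infty}=-(\xi_k\zeta_k-\tau_k\partial_k\zeta_k)+\sigma_k\xi_k'.$$

Using $\partial_l\zeta_k=1_{k=l}-V_{kl}/\tau_l$, the Stein formulas and (2), we obtain

$$E[F_{k,\infty}f_\tau]=-E[H_kf_\tau],\qquad E[F_{k,\infty}F_{l,\infty}]=1_{k=l}(2\tau_k^2-4\tau_kR_k+\tau_k^2/\gamma_k)+EV_{kl}^2.$$

Since $E[e\mid U]=0$, functions of $U$ contribute nothing to $a$. Since $E[e_l\xi_k\mid U]=-V_{kl}$,

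$$a_l=\sqrt{\gamma_l}\sum_kc_k\{1_{k=l}(R_k+\sigma_k^2)-EV_{kl}^2/\tau_l\}=\sum_k\frac{c_k\tau_k}{\sqrt{\gamma_k}}(\mathrm{Id}-\Lambda)_{kl}.$$

Thus $a^\top(\mathrm{Id}-\Lambda)^{-1}a=\sum_{k,l}c_kc_l(1_{k=l}\tau_k^2/\gamma_k-EV_{kl}^2)$. Adding $EF_\infty^2$ gives (5). ∎

### S3 Proof of Theorem 1

Fix $\varepsilon>0$ and a compact set $\mathcal K\subset\Theta(M)$ of regular parameters. By Lemmas 1 and 2, $\mathcal K$ has a finite open cover such that, on its $i$th member, one fixed algorithm has $\|v_\vartheta-\mathcal V\|<\varepsilon$. Moments and $\sigma^2$ generate the topology of $\Theta(M)$. We can therefore choose a subordinate partition of unity $(\pi_i)$ consisting of continuous functions of $\sigma^2$ and finitely many moments.

Estimate these quantities by (4) with $T=0$, which is consistent by Lemma 2. Run algorithm $i$ with probability $\pi_i$ evaluated at the estimates. Along $\vartheta_p\to\vartheta$ in $\mathcal K$, the selection probabilities converge to constants, so the selected index is asymptotically independent of the data. The limit law is a mixture of centered normal laws whose covariance forms are within $\varepsilon$ of $\mathcal V$. By compactness, the approximation is uniform on $\mathcal K$.

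Now let $\mathcal K_r$ be the union, over integers $M\le r$, of the points of $\Theta(M)$ at distance at least $1/r$ from its irregular points. Every sequence converging to a regular point eventually lies in one $\mathcal K_r$. Use the construction for $(\mathcal K_r,1/r)$ with $r=r(p)\to\infty$ sufficiently slowly. Each iteration costs $O(p^2)$ operations, so the total cost is polynomial. ∎

### S4 Proof of Lemma 3

The leading-order part of the argument is the cavity method (Talagrand, 2011), with an averaging device as in Montanari (2008). At $\theta_p$, the prior has density $1+\theta_p g\to1$ and score $g/(1+\theta_pg)\to g$, both uniformly. We suppress this dependence on $p$. Begin with a subsequence attaining the limit superior.

**Step 1: choosing a more informative system.** Consider the systems

$$y_k=\sum_{j\le p'}x_{kj}b_{jk}+\sigma_k'\epsilon_k\in\mathbb R^{n_k'},\qquad x_{kj}\sim N(0,I/p),$$

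with data $D=(x,y)$. The original model is the case $(p',n',\sigma')=(p,n,\sigma)$. In direction $(g,\delta)$, the complete and observed scores are

$$S=\sum_jg(b_j)+\sum_k\delta_kS_k,\qquad S_k=\frac{\|\epsilon_k\|^2-n'_k}{2\sigma_k'^2},\qquad F=E[S\mid D].$$

Let $\mathcal I=EF^2$ and $\mathcal M=\sum_jE|b_j-E[b_j\mid D]|^2$. Both are $O(p)$. We use three operations.

- Adding an observation to study $k$ gives data $D^+$ and score $F^+$. It increases $\mathcal I$ by $E(F^+-F)^2$.
- Revealing $b_1$ leaves a system with $p'-1$ columns, responses $y_k^\circ=y_k-x_{k1}b_{1k}$, data $D^\circ$ and score $F^\circ$. Since $E[S\mid D,b_1]=g(b_1)+F^\circ$, it increases $\mathcal I+(p-p')Eg^2$ by $E\{g(b_1)+F^\circ-F\}^2$.
- Adding independent $N(0,r/p)$ noise to every response decreases $\mathcal I$ by an amount $\mathcal D_r$. This amount is the expected conditional variance of $F$ given the noisier data.

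Each of the first two operations also decreases $\mathcal M$ by the expected squared change in the posterior mean.

Fix a small $\varepsilon>0$. Average over $p-p'$, each $n_k'-n_k$, and an integer $i$, all ranging over $[0,\varepsilon p]$, with $\sigma_k'^2=\sigma_k^2-i/p$. The increments above are nonnegative and their sums telescope. Hence there is a system such that

$$\text{all one-step increments and }\textstyle\sum_{r\ge1}2^{-r}\mathcal D_r\text{ are }O(1/\varepsilon),\text{ for both }D\text{ and }D^\circ.\tag{S9}$$

By data processing, $\mathcal I_p(\theta_p)\le\mathcal I+\varepsilon p\,Eg^2$.

Until the last paragraph of this proof, $\varepsilon$ is fixed and the primes on $n_k$ and $\sigma_k$ are dropped. Pass to a subsequence on which the noise variances converge and

$$p'/p\to\kappa,\qquad p/n_k\to\gamma_k',\qquad E[FS_k]/p\to a_k.$$

The vector $a$ is bounded independently of $\varepsilon$, by Cauchy–Schwarz. By (S9), the systems $D^\circ$ and $D^+$ have the same limit $a$.

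**Step 2: the posterior to leading order.** Let $\Sigma_k=\operatorname{Cov}(b_{\cdot k}\mid D)$, and put

$$M_k=\operatorname{tr}\Sigma_k/p,\qquad Q_k=\|E[\epsilon_k\mid D]\|^2/(p\sigma_k^2).$$

A linear update using a new design row $x$ reduces $\mathcal M$ by $E\{\|\Sigma_kx\|^2/(\sigma_k^2+x^\top\Sigma_kx)\}$. The Paley–Zygmund and Markov inequalities bound this below by a positive constant times $E[\|\Sigma_k\|_F^2/\{p(1+M_k)\}]$. Thus (S9) gives $\|\Sigma_k\|_F=O_P(\sqrt p)$. The scaled designs have operator norm $O_P(1)$, so the same bound holds for $\operatorname{Cov}(\epsilon_k\mid D)$.

These statements also hold for $D^\circ$. Posterior means move by $O_P(1)$ between the three systems, so their values of $(M,Q)$ differ by $o_P(1)$.

Let $w_k$ be $b_{\cdot k}$ or $\epsilon_k$, and let $\bar w_k=w_k-E[w_k\mid D]$. By the law of large numbers for $\|w_k\|^2/p$ and the covariance bound, two independent posterior draws satisfy

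$$\|\bar w_k\|^2=\operatorname{tr}\operatorname{Cov}(w_k\mid D)+o_P(p),\qquad \langle\bar w_k,\bar w_k'\rangle=o_P(p).$$

Take fresh independent $x_k\sim N(0,I/p)$. The first two moments over $x$ of the posterior characteristic function now give the following projection property, as in Diaconis and Freedman (1984).

**(P)** *Given $D$ and $x$, the law of $(\langle x_k,\bar w_k\rangle)_k$ approaches $\bigotimes_kN\big(0,\operatorname{tr}\operatorname{Cov}(w_k\mid D)/p\big)$ weakly, in probability. The same holds for $D^\circ$.*

Let $\ell$ be the log-density of $y^\circ$ given its design. Let $h$ be independent of $D^\circ$, with independent blocks $h_k\sim N(0,t_kI/p)$, and put $L(h)=\ell(y^\circ+h)-\ell(y^\circ)$. Then

$$e^{L(h)}=E\Big[\exp\Big\{-\sum_k\Big(\frac{\langle h_k,\epsilon_k\rangle}{\sigma_k}+\frac{\|h_k\|^2}{2\sigma_k^2}\Big)\Big\}\ \Big|\ D^\circ,h\Big].$$

Jensen's inequality and a Gaussian integral show that

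$$\limsup_pE\,e^{rL(h)}<\infty\quad\text{for every }r\in\mathbb R,\text{ locally uniformly in }t.\tag{S10}$$

Since $\nabla_k\ell=-E[\epsilon_k\mid D^\circ]/\sigma_k$, property (P) and the same exponential moment bounds give

$$L(h)=\sum_k\{\langle h_k,\nabla_k\ell(y^\circ)\rangle-t_kQ_k/2\}+o_P(1).\tag{S11}$$

The posterior density of $b_1$ at $b'$, relative to $G$, is proportional to $e^{L(h)}$ with $h_k=(b_{1k}-b_k')x_{k1}$. By (S10) and (S11), it approaches in total variation the sequence model posterior with precisions $Q_k$ and observation

$$U_k=b_{1k}-\langle x_{k1},\nabla_k\ell(y^\circ)\rangle/Q_k.$$

A zero precision means that the coordinate is unobserved. To justify the approximation, first restrict $b_1,b'$ to a bounded set. Then use that the expected posterior mass outside the set equals its prior mass. Posterior moments converge in $L^2$, since all moments of $G$ are finite.

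For a new observation $(x,y_{\rm new})$ in study $k$, let $r=y_{\rm new}-\langle x,E[b_{\cdot k}\mid D]\rangle$ and $v_k=\sigma_k^2+M_k$. By (P), $r$ is asymptotically $N(0,v_k)$ given $D$. Bayes' formula gives, with errors tending to zero in $L^2$,

$$E[\epsilon_{\rm new}\mid D^+]=\frac{\sigma_kr}{v_k}+o(1),\qquad E[\epsilon_{\rm new}^2-1\mid D^+]=\frac{\sigma_k^2(r^2-v_k)}{v_k^2}+o(1).\tag{S12}$$

Multiply $M_k$ and $Q_k$ by any bounded continuous function of $(M,Q)$ and take expectations. By exchangeability of columns and rows, and the two approximations just obtained, every limit law of $(M,Q)$ is supported on

$$M_k=\kappa R_k(1/Q),\qquad Q_k=1/\{\gamma_k'(\sigma_k^2+M_k)\}.$$

For small $\varepsilon$, this system has a unique solution by Lemma 1. Writing $\tau=1/Q$ for it, we conclude that $Q_k\to1/\tau_k$ and $v_k\to\tau_k/\gamma_k'$ in probability.

**Step 3: increments of the score.** Regard $F^\circ$ as a function of the responses, and set

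$$A(h)=F^\circ(y^\circ+h)-F^\circ(y^\circ).$$

We first show that

$$\limsup_pE|A(h)|^{3/2}<\infty,\quad\text{locally uniformly in }t.\tag{S13}$$

Write $h=h'+h''$ with independent, identically distributed halves, and let

$$\varpi=e^{L(h)}/E_{h''}e^{L(h'+h'')}.$$

Under the law with density $\varpi$, the points $y^\circ$ and $y^\circ+h$ are independent posterior draws given $y^\circ+h'$ and the design. Thus $E[\varpi A^2]\le2\mathcal D_r=O(1)$ for any fixed integer $r\ge\max_kt_k$. By (S10), $E\varpi^{-3}=O(1)$. Hölder's inequality gives $E|A|^{3/2}\le(E\varpi A^2)^{3/4}(E\varpi^{-3})^{1/4}$, which proves (S13).

Consider next a finite walk $y^0=y^\circ$, $y^i=y^{i-1}+h^i$. Its independent Gaussian steps each affect one study $k_i$, with variance $t_i/p$ per coordinate. Let $A^i$ and $L^i$ be the increments of $F^\circ$ and $\ell$ at step $i$. By (S11), the $L^i$ converge to independent variables

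$$\bar L^i\sim N\big(-t_i/(2\tau_{k_i}),\ t_i/\tau_{k_i}\big).$$

For a single step of type $(k,t)$, (S13) provides a subsequence and an integrable function $\lambda_{k,t}$ such that $E[A\chi(L)]\to E[\lambda_{k,t}(\bar L)\chi(\bar L)]$ for bounded continuous $\chi$. We claim that, for the whole walk,

$$E[A^i\chi(L^1,L^2,\dots)]\to E[\lambda_{k_i,t_i}(\bar L^i)\,\chi(\bar L^1,\bar L^2,\dots)].\tag{S14}$$

To prove this, pass to the law under which $y^{i-1}$ has density $e^\ell$ and is independent of all steps. The original law has relative density $\exp(-\sum_{j<i}L^j)$. Under the new law, (S11) gives

$$L^j=\langle h^j,\nabla\ell(y^{i-1})\rangle\pm t_j/(2\tau_{k_j})+o_P(1),$$

with the plus sign exactly when $j<i$. The variables $L^j$, $j\ne i$, are therefore asymptotically independent Gaussian variables, independent of $(A^i,L^i)$. Multiplication by the relative density changes each plus sign to a minus sign. Uniform integrability follows from (S10) and (S13). This proves (S14).

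Apply (S14) to two steps of the same type $(k,t)$. The difference $h^1-h^2$ is independent of $(y^0,y^2)$ and the design. By (S11), $L^1-L^2$ is asymptotically independent of $(A^1+A^2,L^1+L^2)$. Viewing the two steps as one step of type $(k,2t)$ gives

$$\lambda_{k,2t}(u+u')=\lambda_{k,t}(u)+\lambda_{k,t}(u')\quad\text{for almost every }(u,u').$$

The mixed distributional derivative of the right side vanishes. Hence $\lambda_{k,2t}$, and with it $\lambda_{k,t}$, is affine.

Its coefficients are fixed by two identities. Exchanging the endpoints of a single step gives $E[A(1+e^L)]=0$ exactly. Since $E[\bar L(1+e^{\bar L})]=0$, the intercept is zero.

For the slope, the likelihood ratio for increasing $\sigma_k^2$ by $t/p$, as a function of $\epsilon_k$, is $1+tS_k/p+O_{L^2}(1/p)$. Since $EF^\circ=0$ and $\|F^\circ\|_{L^2}=O(\sqrt p)$, we obtain $EA\to ta_k$. Therefore

$$\lambda_{k,t}(u)=-2\tau_ka_ku.\tag{S15}$$

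This limit does not depend on the further subsequence, so (S14) holds along the subsequence of Step 1 for every fixed walk.

**Step 4: the contribution of one column.** Let $w(b_1)$ be either $g(b_1)$ or $(b_{1k}-E[b_{1k}\mid D])^2$. Let $\bar w$ be $g(b)$ or $e_k^2$, respectively. We claim that

$$E\operatorname{Cov}(F^\circ,w\mid D)\to\sum_la_l\,E\operatorname{Cov}(\xi_l^2,\bar w\mid U).\tag{S16}$$

Let $b'$ be an independent posterior draw of $b_1$. The left side equals

$$\tfrac12E[A(h)\{w(b')-w(b_1)\}],\qquad h_l=(b_{1l}-b_l')x_{l1}.$$

Under this law, $A(h)$ is bounded in $L^2$ by (S9). We may therefore replace $E[b_1\mid D]$ by $\eta(U)$ and truncate $b_1,b',U$ to bounded sets, with an error that vanishes as the truncation is removed. On bounded sets, Step 2, (S10) and (S13) allow the posterior density of $b'$ to be replaced by its sequence model counterpart.

For fixed $(b_1,b')$, split $h$ into one step for each study. The log-likelihood increment in study $l$ is

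$$-\{(U_l-b_l')^2-(U_l-b_{1l})^2\}/(2\tau_l)+o_P(1).$$

If $b_{1l}\ne b_l'$, this increment determines $U_l$ up to $o_P(1)$. Otherwise $x_{l1}$ does not enter $A(h)$, and the noise in $U_l$ is asymptotically independent of the other variables. By (S14) and (S15), we may thus replace $A(h)$ inside the expectation by

$$\sum_la_l\{(U_l-b_l')^2-(U_l-b_{1l})^2\}.$$

Integrating over $(b_1,b')$ and removing the truncation proves (S16).

**Step 5: closing the equations.** We have $F=E[g(b_1)+F^\circ\mid D]$, and $F^\circ$ is independent of $b_1$. Hence

$$E[Fg(b_1)]=E\{E[g(b_1)\mid D]^2\}-E\operatorname{Cov}(F^\circ,g(b_1)\mid D).$$

Since $\mathcal I=E[FS]$, (S1) and (S16) give

$$\mathcal I/p\to\kappa E\phi^2+a^\top\{\delta+\kappa E[gH]\}.\tag{S17}$$

Now add an observation to study $k$. Exchangeability of its rows, (S12) and the $L^2$ bound on $F^+-F$ give

$$a_k=\lim\frac{E[(F^+-F)(\epsilon_{\rm new}^2-1)]}{2\gamma_k'\sigma_k^2}=\frac{\gamma_k'}{2\tau_k^2}\lim E[(F^+-F)r^2].$$

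The residual $r$ is a function of $D^+$, so $F^+$ can be replaced by the complete score in the last expectation. Integrating out the new observation gives the exact identity

$$E[(F^+-F)r^2]=\delta_k+\frac{p'}p\,E\operatorname{Cov}\big(g(b_1)+F^\circ,\ (b_{1k}-E[b_{1k}\mid D])^2\,\big|\,D\big).$$

By (S1) and (S16),

$$\frac{2\tau_k^2}{\gamma_k'}a_k=\delta_k+\kappa E[gH_k]+\kappa\sum_la_l\,E\operatorname{Cov}(\xi_l^2,e_k^2\mid U).\tag{S18}$$

Finally let $\varepsilon\to0$ along a sequence on which $a$ converges. The perturbed quantities converge to the original ones by Lemma 1. Equations (S1), (S17) and (S18) yield

$$\Delta a=B,\qquad 0\le\limsup_p\mathcal I_p(\theta_p)/p\le E\phi^2+a^\top B.$$

Taking $g=0$ and arbitrary $\delta$ shows that the symmetric matrix $\Delta$ is invertible and that $\delta^\top\Delta^{-1}\delta\ge0$. Thus $\Delta$ is positive definite, and the lemma follows. ∎

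### S5 Proof of Theorem 2

Along the path in direction $(g,\delta)$, the derivative of $\Psi$ is

$$\dot\Psi=E[fg]+c^\top\delta=E[(f_\tau-c^\top H)\phi]+c^\top B.\tag{S19}$$

*Part 1.* Write $I=I(g,\delta)$ and take $c=\Delta^{-1}B$. Polynomials are dense in $L^2(U)$ because $U$ is sub-Gaussian, and $f\mapsto f_\tau$ is a bijection on polynomials. We may therefore make $f_\tau-c^\top H$ arbitrarily close to $\phi$. Then both $\dot\Psi$ and $\mathcal V$ are arbitrarily close to $I$. Theorem 1 and a diagonal argument give statistics $Z_p$ such that $Z_p-\theta I\Rightarrow N(0,I)$ under $\vartheta(\theta/\sqrt p)$, uniformly for bounded $\theta$.

Let $q_\theta$ be the density under this parameter and $F_\theta=\partial_\theta\log q_\theta$. By Lemma 3, $E_\theta F_\theta^2\le I+o(1)$, uniformly for bounded $\theta$. Let $\chi$ be a smooth bounded truncation of the identity function. Then

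$$\frac d{d\theta}E_\theta\chi(Z_p-\theta I)=E_\theta[\chi(Z_p-\theta I)F_\theta]-I\,E_\theta\chi'(Z_p-\theta I).$$

The integral of the left side over $[0,\theta_0]$ tends to zero. With $Z\sim N(0,I)$, it follows that

$$\limsup_p\int_0^{\theta_0}E_\theta\{F_\theta-\chi(Z_p-\theta I)\}^2d\theta\le\theta_0\{I-2I\,E\chi'(Z)+E\chi(Z)^2\}.$$

The right side tends to zero as the truncation is removed. For every $r$, therefore,

$$\int_0^{\theta_0}E_\theta[(F_\theta-Z_p+\theta I)^2\,1_{|Z_p|\le r}]\,d\theta\to0.$$

The function $\sqrt{q_\theta}\exp(-\theta Z_p/2+\theta^2I/4)$ has logarithmic derivative $(F_\theta-Z_p+\theta I)/2$. On $\{|Z_p|\le r\}$, its values at $0$ and $\theta_0$ thus differ by a function tending to zero in $L^2$. Since $Z_p$ is tight, the stated expansion follows. Negative $\theta_0$ is treated in the same way.

*Part 2.* We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal path with information $I>0$, it bounds the local asymptotic minimax risk for a functional with derivative $\dot\Psi$ below by $Ew(|N(0,\dot\Psi^2/I)|)$. Rescaling $(g,\delta)$ accounts for arbitrarily large local neighborhoods. It remains to show that $\dot\Psi^2/I$ can approach $\mathcal V$, which we may assume positive.

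The functions $\phi=E[g\mid U]$ are dense in the mean-zero subspace of $L^2(U)$. Indeed, suppose a mean-zero $\chi\in L^2(U)$ is orthogonal to all of them. Then $E\chi(x+\xi)=0$ for $G$-almost every $x$. The lower bound on the density of $U$ in Section S1 shows that this function of $x$ is finite and real analytic on $\mathbb R^K$. It vanishes on the support of $G$, hence everywhere. Uniqueness of Laplace transforms gives $\chi=0$.

Choose $g$ so that $\phi$ approaches $f_\tau-c^\top H-Ef$, and choose $\delta$ so that $B=\Delta c$. By (S19), both $\dot\Psi$ and $I$ approach $\mathcal V$. Attainment follows from Theorem 1, and the extension to smooth functions follows by the delta method. ∎

### S6 Proofs of the corollaries

For $f(b)=b^\top Wb$, we have $f_\tau(U)=U^\top WU-\operatorname{tr}(WD_\tau)$. Expanding in $\xi$ gives

$$\mathcal V(f,0)=\operatorname{Var}(b^\top Wb)+\Xi(\tau),\qquad E[f_\tau H_k]=2\tau_k^2W_{kk}.$$

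Corollary 1 follows from (5) on taking $f=b_k^2$ and $f=\bar b_k\bar b_l-\rho(\bar b_k^2+\bar b_l^2)/2$.

For Corollary 2, let $v$ be the conditional asymptotic variance of the estimator. By the central limit theorem for $\Omega_p$, its unconditional limit is normal with variance $v+\operatorname{Var}(b^\top Wb)$. This holds under every law with second moment $\Omega$, and along local paths through that law.

The law $N(0,\Omega)$ is regular by Lemma 1 and has full support. Applying Theorem 2 there gives $v\ge\Xi(\tau^\circ)$. Since $v$ does not depend on $G$, the lower bound follows.

The posterior mean is at least as accurate as the best linear estimator, so $R_k(\cdot\,;G)\le R_k(\cdot\,;N(0,\Omega))$. Iterating (2) for both laws from the common starting value gives $\tau\le\tau^\circ$. If equality holds, the posterior mean is the best linear estimator. The logarithmic gradient of the density of $U$, which equals $D_\tau^{-1}\{\eta(u)-u\}$, is then linear. Thus $U$ is Gaussian, and so is $b$. Finally, $\Xi$ is strictly increasing in $\tau_k$ whenever the $k$th row of $W$ is nonzero. ∎

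## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116.

Bayati, M., Erdogdu, M. A. and Montanari, A. (2013). Estimating LASSO risk and noise level. *Adv. Neural Inf. Process. Syst.* 26.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

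Dicker, L. H. and Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. *Ann. Statist.* 45.

Donoho, D. L., Maleki, A. and Montanari, A. (2009). Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.* 106.

El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.

Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

Gal, J., Sankararaman, S. and Rosset, S. (2026). Bias in method-of-moments heritability estimation under model misspecification. arXiv:2611.12615.

Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *J. Amer. Statist. Assoc.* 114.

Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Statist.* 44.

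Lee, S. H., Yang, J., Goddard, M. E., Visscher, P. M. and Wray, N. R. (2012). Estimation of pleiotropy between complex diseases using single-nucleotide polymorphism-derived genomic relationships and restricted maximum likelihood. *Bioinformatics* 28.

Li, G. and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65.

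Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wang, J. and Lin, X. (2026). Heritability estimation using genetic similarity representation. arXiv:2609.06392.

Zhang, H. and Li, H. (2023). Transfer learning with random coefficient ridge regression. arXiv:2306.15915.
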